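# Fine-Tuning Depth: Black-Box Lower Bounds for Generative Optimization with Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Density Control optimizes non-linear objectives through a sequence of KL-regularized fine-tuning steps. For several objectives, later work has shortened this sequence to one step. We prove that optimal transport regularization admits no such shortcut in the black-box worst case. We grant a scheme a perfect solver, unlimited computation, prompts and samples of $S$ bits, and rewards that query the instance and earlier models $S$ times per evaluation. On $\{0,1\}^d$, constant accuracy still needs $\Omega(d/\log(Sd))$ rounds in two settings: a linear reward with a KL term and one Wasserstein term whose ground metric is a black box, and a black-box reward with two explicit transport terms. A variant of Flow Density Control solves both in $O(d)$ rounds with polynomial $S$. The proof rests on a new switching lemma, which also shows that polynomial-size constant-depth circuits cannot approximate the size of a maximum matching. The case of KL plus a single Euclidean Wasserstein term remains open.

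## 1 Introduction

Entropy-regularized fine-tuning adapts a flow or diffusion model to a reward while penalizing its KL divergence from the pre-trained model [2]. De Santi et al. [1] proposed the broader problem of *generative optimization* (GO), with non-linear utilities and other divergences, such as optimal transport distances. Their method, Flow Density Control (FDC), calls an entropy-regularized solver repeatedly and builds each reward from the previous model.

The need for this repetition is not obvious. Every positive density is an exponential tilt of a full-support pre-trained density, so one call suffices if the right reward can be found. It can be found for CVaR [3], and a similar one-step correction exists for concave utilities with $f$-divergences [4]. This raises the following question.

> *Is there a concrete generative optimization problem that no short sequence of entropy-regularized fine-tunings can solve, even with a perfect solver?*

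**Our approach.** We measure the *depth* of a scheme: the number of rounds in which new rewards are built from earlier models (Sec. 3). Rewards need not be first variations, and one round may fine-tune exponentially many models. For transport regularization, FDC on couplings has depth $O(d)$ (Sec. 4). For the converse, we express every scheme as a Boolean circuit and hide the optimal transport plan in a random graph that shallow circuits cannot see into (Sec. 5).

**Our contributions.**

- An unconditional black-box lower bound of $\Omega(d/\log(Sd))$ rounds for three families of concave objectives (Theorem 5.1).
- An upper bound for bounded rewards and costs that matches it up to a factor $\log d$, at constant accuracy and polynomial $S$ (Theorem 4.1).
- A switching lemma for restrictions whose ones are covered by few vertices, and a circuit lower bound for approximate matching (Theorem 5.2).

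## 2 Background and Notation

**General notation.** Samples lie in $\mathcal X=\{0,1\}^d\subset\mathbb R^d$, and the pre-trained density $\mu$ is uniform. We write $\mathcal H$ for Shannon entropy. For a cost $c\ge0$, the transport cost $W_c(p,\mu)$ is the minimum of $\mathbb E\,c(x,y)$ over couplings of $x\sim p$ and $y\sim\mu$. If $c$ is a metric, this is the Wasserstein-1 distance.

**Entropy-regularized fine-tuning.** The maximizer of $\mathbb E_p\,g-D_{KL}(p\|\mu)$ is the tilt $p\propto\mu e^{g}$. A *perfect solver* returns a model that samples this tilt exactly.

**Boolean functions.** We identify a Boolean input with its set of ones. A width-$w$ DNF is an OR of terms, each an AND of at most $w$ literals. $\mathrm{DT}(F)$ is the least depth of a decision tree for $F$. An OR of depth-$w$ decision trees is a width-$w$ DNF.

## 3 Formal Problem: the Depth of Generative Optimization

We consider the concave problem

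$$
\mathcal G^*=\max_p\ \mathcal G(p),\qquad 
\mathcal G(p)=\mathbb E_p\,r-\alpha D_{KL}(p\|\mu)-\sum_{j=1}^J W_{c_j}(p,\mu).\tag{1}
$$

The reward $r$ and the costs $c_j$ are accessed by evaluation.

**Definition 1 ($(K,S)$-scheme).** A scheme consists of reward programs $g_1,\dots,g_K$ and an output program. Each is deterministic, has unlimited computing power, and makes at most $S$ adaptive queries per run.

1. The program $g_\ell$ maps a prompt $a\in\{0,1\}^S$ and a sample $z\in\{0,1\}^S$ to a real number. A query evaluates $r$ or some $c_j$, or reads some $M_i(a')$ with $i<\ell$.
2. In round $\ell$, independently for every prompt $a$, the solver draws $M_\ell(a)$ from the density proportional to $e^{g_\ell(a,\cdot)}$. Repeating a query returns the same draw. Fresh draws come from changing a seed field in the prompt.
3. The output program receives $S$ random bits, may query the instance and all $M_\ell$, and returns a point of $\mathcal X$.

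Let $\hat p$ be the law of this point. The scheme is *$\varepsilon$-optimal* on an instance if $\mathcal G(\hat p)\ge\mathcal G^*-\varepsilon$.

**What schemes can do.** Fine-tuning an earlier model amounts to adding rewards. A sample $z$ can hold a whole batch, and a program can train any critic on the samples it reads. A score at a noisy point is an affine function of the mean of a further Gaussian tilt, so it can be estimated by putting that point in the prompt. Log-densities can also be estimated (Apx. A). The definition excludes densities of unlimited precision and inspection of the source code of $r$ or $c_j$.

**One regularizer needs one round.** If $J=0$ and $\alpha>0$, use the reward $r/\alpha$. If $J=1$ and $\alpha=0$, then $\mathcal G^*=\mathbb E_{y\sim\mu}\max_x[r(x)-c_1(x,y)]$, as in [5]. A uniform prompt $y$ and the reward $(d/\varepsilon)(r(x)-c_1(x,y))$ then give an $\varepsilon$-optimal scheme. We show that two regularizers together can require almost $d$ rounds.

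## 4 Algorithm: Flow Density Control on Couplings

Suppose $r$ and all $c_j$ take values in $[0,\Lambda]$. Let $\pi$ be a law on tuples $z=(z_0,\dots,z_J)\in\mathcal X^{J+1}$, with marginals $\pi^j$. Define

$$
f(z)=r(z_0)-\sum_{j=1}^Jc_j(z_0,z_j),\qquad 
\mathcal L(\pi)=\mathbb E_\pi f-\sum_{j=0}^J\lambda_jD_{KL}(\pi^j\|\mu),
$$

where $\lambda_0=\alpha$ and $\lambda_j=J\Lambda^2/(2\varepsilon)$ for $j\ge1$. Put $L=\sum_j\lambda_j$.

> **Algorithm 1.** Start from the uniform law $\pi_0$. For $\ell=0,\dots,K-1$:
>
> 1. Define $v_\ell(z)$ as a sample-based estimate of $f(z)-\sum_j\lambda_j\log\pi_\ell^j(z_j)$.
> 2. Fine-tune to obtain $\pi_{\ell+1}\propto\pi_\ell\,e^{v_\ell/L}$.
>
> Output $z_0$, where $z\sim\pi_\ell$ and $\ell$ is uniform in $\{1,\dots,K\}$.

**Theorem 4.1 (Upper bound).** Fix $J\ge1$, and let $\alpha\ge0$, $\Lambda\ge1$ and $0<\varepsilon\le1$. Algorithm 1 can be implemented as a $(K,S)$-scheme with

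$$K=O\big((\alpha/\varepsilon+\Lambda^2/\varepsilon^2)\,d\big),\qquad S=\mathrm{poly}(d,\alpha,\Lambda,1/\varepsilon),$$

that is $\varepsilon$-optimal on every instance of (1) with rewards and costs in $[0,\Lambda]$.

The proof is a standard mirror descent analysis [1, 7, 8]. Our main result is the converse.

## 5 Lower Bounds for Generative Optimization via Fine-Tuning

For even $d$, write $x=(x^{(1)},x^{(2)})$ for the two halves of $x$, and $p^{(1)},p^{(2)}$ for the corresponding marginals of $p$.

**Theorem 5.1 (Depth lower bound).** There are absolute constants $c_0>0$ and $d_0$ such that the following holds for all even $d\ge d_0$ and all $K,S\ge1$. If a $(K,S)$-scheme is $\frac1{10}$-optimal on every instance of one of the families below, then

$$K\ \ge\ \frac{c_0\,d}{\log(Sd)}.$$

**(a) KL and one Wasserstein term.** Problem (1) with $r(x)=\frac32x_1$, $\alpha=\frac1{20}$, $J=1$, and a black-box metric $c_1$ with values in $\{0,1,2\}$.

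**(b) Two explicit transport terms.** Problem (1) with a black-box reward $r:\mathcal X\to\{0,1\}$, $\alpha=0$, $J=2$, and $c_j(x,y)=\min\{1,\|x^{(j)}-y^{(j)}\|_2\}$.

**(c) Diversity in two views.** The objective $\mathcal G(p)=\mathbb E_p\,r+\mathcal H(p^{(1)})+\mathcal H(p^{(2)})$, with a black-box reward $r:\mathcal X\to\{0,1\}$.

Thus a constant number of rounds forces $S=2^{\Omega(d)}$. For polynomial $S$, Algorithm 1 has optimal depth on (a) and (b) up to a factor $O(\log d)$.

In (a), the optimum satisfies $D_{KL}(p^*\|\mu)\le15$, since $\mathcal G^*\ge\mathcal G(\mu)=\frac34$. Guarantees that depend on this divergence and treat the Wasserstein critic as given therefore miss the cost. Objective (c) is concave and $2$-smooth relative to entropy, so [1, Theorem 5.1] gives error $O(d/K)$ for it. No scheme of polynomial size can improve this dependence on $d$ by more than a logarithm.

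**Proof idea.** The instance encodes a bipartite graph with $k+1$ layers of edges, each much sparser than the one before. In each of the first $k$ layers, all edges touch a small random set of *hubs*, so these layers can transport little mass. The last layer carries the useful transport plan. Degrees reveal the first hubs, removing them reveals the second hubs, and so on. We prove that this process cannot be parallelized: a scheme with $k/2$ rounds almost never notices the last layer.

The same argument gives a result in circuit complexity.

**Theorem 5.2 (Approximate matching).** There is an absolute constant $c>0$ such that the following holds for large $N$ and $1\le k\le c\log_2N/\log_2\log_2N$. Consider a depth-$k$ circuit of unbounded fan-in AND and OR gates, with free negations, that reads an $N\times N$ bipartite adjacency matrix. Suppose it accepts every graph with a perfect matching and rejects every graph whose maximum matching has size at most $N^{1-c/k}$. Then it has more than $2^{N^{c/k}}$ gates.

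## 6 Related Works

**Fine-tuning for general objectives.** The problem and the FDC iteration come from [1], and one-step methods appear in [3, 4]. Moitra, Risteski and Rohatgi study the complexity of alignment with a KL or a Wasserstein penalty [5, 6]. Their hardness result concerns sampling one tilt, which our model grants for free. Statistical lower bounds for Wasserstein estimation [17] concern independent samples and do not cover rewards that search the whole space.

**Lower bounds for matching.** Hiding a matching behind a few high-degree vertices is an idea from sublinear algorithms [13] and from the distributed lower bound of Kuhn, Moscibroda and Wattenhofer [12]. Those bounds limit the number of queries or the radius of a vertex's view. A circuit gate, like a perfect solver, may depend on the entire graph. Exact matching is hard for constant-depth circuits by reduction from parity [9, 10]. We know of no earlier lower bound with the gap in Theorem 5.2.

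**Random restrictions.** We follow the method of [9, 10], which Aiello, Goldwasser and Håstad used to study rounds of interaction [11]. Our minimal extensions resemble the minimal fragments of Park and Pham [14]. Deriving moment bounds from a switching lemma follows [15]. The new step is Lemma B.3, which bounds extensions by edges in terms of extensions by vertices.

## 7 Conclusion

Some concave GO problems are provably beyond any short sequence of black-box entropy-regularized fine-tunings, and on these problems the sequential structure of FDC is nearly optimal. As for limitations, our bounds are worst-case and leave a factor $\log d$. Family (a) uses a black-box metric and family (b) uses two transport terms, so KL plus a single Euclidean Wasserstein term is not covered.

## A Proof for Theorem 4.1

**Comparing the objectives.** Gluing optimal couplings of an optimal $p^*$ gives a law $\pi_*$ with $\mathcal L(\pi_*)=\mathcal G^*$. For any $\pi$ and $j\ge1$, a maximal coupling of $\pi^j$ with $\mu$ and Pinsker's inequality give

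$$
W_{c_j}(\pi^0,\mu)-\mathbb E_\pi c_j(z_0,z_j)\le\Lambda\sqrt{D_{KL}(\pi^j\|\mu)/2}\le\lambda_jD_{KL}(\pi^j\|\mu)+\frac{\Lambda^2}{8\lambda_j}.
$$

Hence $\mathcal G(\pi^0)\ge\mathcal L(\pi)-\varepsilon/4$.

**Convergence.** Put $\delta\mathcal L(\pi)(z)=f(z)-\sum_j\lambda_j\log\pi^j(z_j)$. Then

$$
\mathcal L(\nu)=\mathcal L(\pi)+\langle\delta\mathcal L(\pi),\nu-\pi\rangle-\sum_j\lambda_jD_{KL}(\nu^j\|\pi^j).
$$

By data processing, the last sum lies in $[0,L\,D_{KL}(\nu\|\pi)]$. Suppose that $\|v_\ell-\delta\mathcal L(\pi_\ell)\|_\infty\le\varepsilon/8$ for all $\ell$. Since $v_\ell=L\log(\pi_{\ell+1}/\pi_\ell)$ up to a constant,

$$
\begin{aligned}
\mathcal L(\pi_*)-\mathcal L(\pi_{\ell+1})
&\le\langle v_\ell,\pi_*-\pi_{\ell+1}\rangle+L\,D_{KL}(\pi_{\ell+1}\|\pi_\ell)+\varepsilon/4\\
&=L\big[D_{KL}(\pi_*\|\pi_\ell)-D_{KL}(\pi_*\|\pi_{\ell+1})\big]+\varepsilon/4 .
\end{aligned}
$$

Let $K$ be the least power of two with $K\ge4L(J+1)d/\varepsilon$. Summing over $\ell$ shows that the average of $\mathcal G(\pi_1^0),\dots,\mathcal G(\pi_K^0)$ is at least $\mathcal G^*-3\varepsilon/4$.

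**Range of the densities.** Let $m_\ell=-\min_z\log\pi_\ell(z)$. Since $\pi_\ell(z)\le\pi^j_\ell(z_j)\le1$, the quantity $\log\pi_\ell(z)-\sum_j(\lambda_j/L)\log\pi_\ell^j(z_j)$ lies in $[-m_\ell,0]$. The remaining part of the update, consisting of $f/L$ and the estimation error divided by $L$, has oscillation at most $5$. So $m_{\ell+1}\le m_\ell+5+(J+1)d$ while the estimates are accurate. Thus $m_\ell\le m$ for some $m=O(Kd)$.

**Estimation.** A prompt in round $\ell$ contains $j$, a point $y\in\mathcal X$, an integer $h$ with $|h|\le m+1$, and a seed. Its reward is $\sum_{i<\ell}v_i(z)/L+h\mathbf 1[z_j=y]$. The event $z_j=y$ then has odds $e^h\pi^j_\ell(y)/(1-\pi_\ell^j(y))$. For some $h$, its probability lies in $[0.37,0.63]$.

Estimate this probability within $\xi\le0.01$ for every $h$, using fixed seeds. Choose an estimate in $[1/3,2/3]$ and invert the odds, returning $0$ if there is none. This gives $\log\pi_\ell^j(y)$ within $O(\xi)$, so a small multiple $\xi$ of $\varepsilon/L$ suffices.

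By Hoeffding's inequality and a union bound over $(\ell,j,y,h)$, polynomially many seeds make all estimates accurate, except with probability $\varepsilon/(4((J+1)\Lambda+\alpha d))$. The oscillation of $\mathcal G$ is at most $(J+1)\Lambda+\alpha d$, so failure costs at most $\varepsilon/4$. The output program uses an otherwise unused prompt with $h=0$. Concavity of $\mathcal G$ finishes the proof. ∎

## B A Switching Lemma for Hub Restrictions

Let $U,V$ be disjoint sets of $N$ vertices each, and put $n=\lceil\log_2(2N)\rceil$. Let $\Gamma\subseteq U\times V$ be any set of pairs, viewed as Boolean variables. A *$q$-random subset* contains each element independently with probability $q$.

A *hub restriction* $\rho$ of $\Gamma$, with parameters $\delta,\theta,\tau$, makes the following independent choices:

- It picks a $\delta$-random set of hubs $H\subseteq U\cup V$.
- It sets each pair touching $H$ to $1$ with probability $\theta$, and to $0$ otherwise.
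- It leaves each other pair *live* with probability $\tau$, and sets it to $0$ otherwise.

Let $Y$ be the set of pairs set to $1$.

**Lemma B.1 (Switching lemma).** Let $w,t\ge1$ be integers, and suppose that

$$\delta\le\frac13,\qquad\theta\le\frac1{2w},\qquad\tau\le\frac{\theta\,\delta^2}{2^{27}n^2w^6t^2}.\tag{2}$$

Then every width-$w$ DNF $F$ on $\Gamma$ satisfies $\Pr[\mathrm{DT}(F|_\rho)>t]\le2^{-t}$.

The usual proofs compare a restriction with one in which a live variable is set to $1$. That is impossible here without creating a hub, which changes many other variables. We count minimal extensions instead.

If $f(H)=0$, a *minimal extension* of $(f,H)$ is an inclusion-minimal set $A$, disjoint from $H$, with $f(H\cup A)=1$. If $f(H)=1$, we say that there are none. Let $m_s(f,H)$ be the number of minimal extensions of size $s$.

We use **Håstad's switching lemma** [10]: if each variable of a width-$w$ DNF is independently left free with probability $q$ and otherwise set to a fair bit, then the restricted function has $\mathrm{DT}\ge s$ with probability at most $(5qw)^s$.

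**Lemma B.2 (Vertex extensions).** Let $f$ be a width-$w$ DNF, let $H$ be a $\delta$-random set of its variables with $\delta\le1/3$, and let $1\le s\le T$ be integers. Then

$$\Pr\big[m_s(f,H)>(20wT/\delta)^s\big]\le2^{-T}.$$

*Proof.* Put $q=\delta/(5w)$. Set the variables in $H$ to $1$. Leave each other variable free with probability $q/(1-\delta)$, and set the rest to $0$. Let $D$ be the decision-tree depth of the restricted function.

This restriction can also be generated in two steps. First set each variable to $0$ with probability $1-2\delta-q$. Then apply Håstad's restriction to the others, with parameter $q/(2\delta+q)\le1/(10w)$. Hence $\Pr[D\ge i]\le2^{-i}$, which gives $\mathbb E D^T\le T!/(\ln2)^T\le(2T)^T$.

A minimal extension consisting of free variables is a minimal accepted set of the restricted function. A decision tree must query all its elements, since otherwise it would accept a proper subset. The set is therefore determined by the positions of the answers $1$ along its path. So at most $D^s$ minimal extensions of size $s$ are entirely free.

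Given $H$, each minimal extension of size $s$ is entirely free with probability at least $q^s$. Thus $q^sm_s\le\mathbb E[D^s\mid H]$. Jensen's inequality gives $\mathbb E[(q\,m_s^{1/s})^T]\le(2T)^T$. By Markov's inequality, $q\,m_s^{1/s}>4T$ has probability at most $2^{-T}$. ∎

**Lemma B.3 (Edge extensions).** Let $F$ be a width-$w$ DNF on $\Gamma$, let $\delta\le1/3$ and $\theta\le1/(2w)$, and let $T\ge2w$ be an integer. Let $\kappa_j$ count the minimal extensions of $(F,Y)$ that consist of $j$ pairs, none touching $H$. Put $\beta=(320w^2T/\delta)^2$. With probability at least $1-2^{4nw-T}$ over $(H,Y)$,

$$\kappa_j\le(\beta/\theta)^j\quad\text{for all }j\ge1 .$$

*Proof.* **Passing to vertex variables.** Let $E$ be a $\theta$-random subset of $\Gamma$, independent of $H$. For a vertex set $H'$, let $E(H')$ be the set of pairs in $E$ that touch $H'$. We may take $Y=E(H)$. For $Q\subseteq\Gamma$ with $|Q|\le w$, define

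$$f_Q(H')=F\big(E(H')\cup Q\big).$$

Given $E$, each term of $F$ depends on at most $2w$ vertices, so $f_Q$ is a width-$2w$ DNF.

Put $b=40wT/\delta$. Let $\mathcal E$ be the event that $m_s(f_Q,H)\le b^s$ for all such $Q$ and all $1\le s\le2w$. By Lemma B.2,

$$\Pr[\mathcal E^c]\le2w(N^2+1)^w2^{-T}\le2^{2nw-T}.$$

**Realized extensions.** For each extension $R$ counted by $\kappa_j$, let $C_R$ be the first term of $F$ satisfied by $Y\cup R$. By minimality, every pair of $R$ appears positively in $C_R$, so $j\le w$. Call $R$ *realized* if $R\subseteq E$ and no negated variable of $C_R$ belongs to $E$.

Given $(H,Y)$, the pairs that do not touch $H$ belong to $E$ independently with probability $\theta$. The negated variables of $C_R$ lie outside $Y\cup R$, so those that touch $H$ are already outside $E$. Hence

$$\Pr[R\text{ is realized}\mid H,Y]\ge\theta^j(1-w\theta)\ge\theta^j/2.\tag{3}$$

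**Counting realized extensions.** We claim that on $\mathcal E$, at most $(4wb)^{2j}$ extensions of size $j$ are realized.

Let $R$ be one of them, and let $B$ be its set of endpoints. Then $|B|\le2j$ and $B\cap H=\emptyset$. Starting from $B_0=\emptyset$, we build an increasing sequence of subsets of $B$.

Suppose $B_i\ne B$, and let $Q_i$ consist of the pairs of $R$ with both endpoints in $B_i$. This is a proper subset of $R$, so minimality gives

$$f_{Q_i}(H)=F(Y\cup Q_i)=0 .$$

Every pair of $R\setminus Q_i$ belongs to $E$ and touches $B\setminus B_i$. Therefore

$$Y\cup R\ \subseteq\ E\big(H\cup(B\setminus B_i)\big)\cup Q_i\ \subseteq\ E .$$

Since $R$ is realized, the middle set satisfies $C_R$. Thus $f_{Q_i}(H\cup(B\setminus B_i))=1$, and $B\setminus B_i$ contains a nonempty minimal extension $A_i$ of $(f_{Q_i},H)$. Put $B_{i+1}=B_i\cup A_i$, and continue until $B$ is exhausted.

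List the vertices of $B$ block by block, using a fixed order within each $A_i$. Record the sequence of block sizes, for which there are at most $4^j$ choices. Record also the pairs of list positions that form $R$, for which there are at most $(2j)^{2j}$ choices.

These records and $A_0,\dots,A_{i-1}$ determine $Q_i$. On $\mathcal E$, there are then at most $b^{|A_i|}$ choices for $A_i$. The records and all the blocks determine $R$. The total count is at most $4^j(2j)^{2j}b^{2j}\le(4wb)^{2j}$, as claimed.

**Conclusion.** Outside $\mathcal E$, the count is at most $N^{2w}\le2^{2nw}$. Combining this with (3),

$$\theta^j\kappa_j/2\le(4wb)^{2j}+2^{2nw}\Pr[\mathcal E^c\mid H,Y].$$

By Markov's inequality, the last term exceeds $1$ with probability at most $2^{4nw-T}$. Otherwise $\theta^j\kappa_j\le(8wb)^{2j}=\beta^j$ for every $j$. ∎

*Proof of Lemma B.1.* Take $T=8nwt$. Then (2) gives $\tau\le\theta/(16\beta)$.

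There are at most $(2N^2+1)^t\le2^{2nt}$ assignments $\sigma$ to at most $t$ variables. Apply Lemma B.3 to each $F|_\sigma$, viewed as a DNF on $\Gamma$ that ignores the assigned variables. All the conclusions hold except with probability $2^{2nt+4nw-T}\le2^{-t-1}$. Fix $(H,Y)$ for which they hold. Only the set of live pairs remains random.

We build a decision tree for $F|_\rho$. Let $\sigma$ record the answers so far, and stop if $(F|_\sigma)|_\rho$ is constant. Otherwise, query all variables of a block chosen as follows.

- If $F|_\sigma(Y)=0$, take a minimal extension of $(F|_\sigma,Y)$ that consists of live pairs. One exists because the restricted function is not constant.
- If $F|_\sigma(Y)=1$, take the live variables of the first term of $F|_\sigma$ satisfied by $Y$. There is at least one, for the same reason.

In both cases the block is nonempty and contains no variable queried earlier. As long as $\sigma$ assigns at most $t$ variables, the block belongs to a family determined by $(H,Y,\sigma)$ with at most $(\beta/\theta)^j$ members of size $j$. In the first case this is Lemma B.3. In the second it follows from $w\le\beta/\theta$.

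If the tree has depth more than $t$, follow a long path until the first block at which the number of queried variables reaches some $m>t$. There are at most $2^m$ sequences of block sizes, $2^m$ sequences of answers, and $(\beta/\theta)^m$ choices of blocks given these. Each possibility requires $m$ specified pairs to be live, which has probability at most $\tau^m$. So the depth exceeds $t$ with probability at most

$$\sum_{m>t}(4\beta\tau/\theta)^m\le\sum_{m>t}4^{-m}\le2^{-t-1}.$$

Adding the two failure probabilities proves the lemma. ∎

## C Proofs for Theorems 5.1 and 5.2

### C.1 The hard graph

Starting from $U\times V$, apply $k$ independent hub restrictions, each to the pairs left live by the previous one. Let $\bar H$ be the union of the hub sets, and let $G_0$ be the set of all pairs set to $1$. Let $G_1$ be a $\theta$-random subset of the pairs that are still live, and put $G=G_0\cup G_1$.

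**(P1)** Every edge of $G_0$ touches $\bar H$, and $\mathbb E|\bar H|\le2Nk\delta$.

**(P2)** If $\theta\tau^k\ge N^{-1/2}$, then $G$ has a perfect matching with probability $1-o(1)$. For even $N$, so does its subgraph between any fixed half of $U$ and any fixed half of $V$.

Property (P1) is immediate. For (P2), condition on the hub sets, which makes the pairs independent. A pair first touched by a hub at stage $i$ is an edge with probability $\theta\tau^{i-1}$. An untouched pair is an edge with probability $\theta\tau^k$. Now use the theorem of Erdős and Rényi [16]: a random $m\times m$ bipartite graph with independent edges of probability at least $2\ln m/m$ has a perfect matching with probability $1-o(1)$.

A *$(k,Z,D)$-circuit* has at most $Z$ gates arranged in $k$ layers. Each gate is an OR of arbitrarily many depth-$D$ decision trees, which query edge variables and gates of earlier layers. The output, in an arbitrary set, is computed by one more depth-$D$ tree over edge variables and gates.

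**Lemma C.1 (The last layer is hidden).** Let $t\ge\log_2(100Z)$ be an integer, and put $w=Dt$ and $\theta=1/(100w)$. Let $\delta\le1/3$, and let $\tau$ satisfy (2) with equality. With probability at least $0.98$, a given $(k,Z,D)$-circuit has the same output on all graphs $G'$ with $G_0\subseteq G'\subseteq G$.

*Proof.* Suppose that after $i-1$ restrictions, every gate in the first $i-1$ layers has decision-tree depth at most $t$ in the live variables. Then each gate of layer $i$ is a width-$w$ DNF. By Lemma B.1, the next restriction reduces its depth to at most $t$, except with probability $2^{-t}$.

By a union bound, all gates simplify with probability at least $0.99$. The output is then a decision tree of depth at most $w$. On the all-zero assignment it queries at most $w$ live pairs. With probability at least $1-w\theta=0.99$, none of them belongs to $G_1$. ∎

### C.2 Proof for Theorem 5.1

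Suppose that $K<c_0d/\log(Sd)$, with $c_0$ small. In each family we encode a graph with $2^{d/2}\le N\le2^{d-1}$, in such a way that an instance query reads at most one edge variable.

**From schemes to circuits.** Draw independent standard Gumbel variables $\gamma_{\ell,a,z}$, and set

$$M_\ell(a)=\arg\max_z\,\big[g_\ell(a,z)+\gamma_{\ell,a,z}\big],$$

breaking ties lexicographically. By the Gumbel-max identity, this gives the joint law of Definition 1 on every instance.

Fix these variables and the random bits of the output program. For each round $\ell$, introduce two layers of gates:

$$
\mathrm{Lose}_{\ell,a,z}=\bigvee_{z'}[z'\text{ beats }z],\qquad 
\mathrm{Bit}_{\ell,a,i}=\bigvee_{z:\,z_i=1}\neg\,\mathrm{Lose}_{\ell,a,z}.
$$

The second gate is the $i$-th bit of $M_\ell(a)$. Deciding whether $z'$ beats $z$ takes two runs of $g_\ell$, which read at most $2S^2$ edge variables and earlier gates. The scheme is therefore a $(k,Z,D)$-circuit with $k=2K$, $Z=2K\cdot4^S$ and $D=2S^2$.

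**Parameters.** Apply Lemma C.1 with $t=2S+d$ and $\delta=e^{-25}/k$. This choice of $t$ is valid because $K\le d$ and $d$ is large. We have $\theta,\tau\ge(Sd)^{-C}$ for an absolute constant $C$. Hence

$$\theta\tau^k\ge(Sd)^{-3CK}\ge N^{-1/2}$$

if $c_0$ is small enough, and (P2) applies.

Let $X_0$ be the output on $G_0$. Averaging over the randomness of the scheme, with probability at least $0.98$ the output equals $X_0$ on every graph between $G_0$ and $G$. It remains to show that $\mathbb E[\mathcal G^*-\mathcal G(\hat p)]>1/10$ on a random instance of each family.

**Family (a).** Let $U=\{x:x_1=0\}$ and $V=\{x:x_1=1\}$. Split them by the second bit into $U_0,U_1$ and $V_0,V_1$. Draw an independent fair bit $s$, and use the graph

$$G'=G_0\cup\big(G_1\cap(U\times V_s)\big).$$

Set $c_1(x,y)=0$ if $x=y$, $c_1(x,y)=1$ if $x$ and $y$ are adjacent in $G'$, and $c_1(x,y)=2$ otherwise. This is a metric.

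The graphs $G'$ and $G$ agree on $U\times V_s$. By (P2), with probability $1-o(1)$ both $U_0$ and $U_1$ have perfect matchings to $V_s$. Move the mass of $U$ along them. The resulting law has reward $3/2$, transport cost at most $1/2$, and density at most $3$ with respect to $\mu$. Its value is at least $1-(\ln3)/20>0.94$. Since $\mathcal G^*\ge0$ always, $\mathbb E\,\mathcal G^*\ge0.93$ for large $d$.

For the upper bound, let $\phi$ equal $0$ on $U$, $1$ on $V_s$, and $2$ on $V_{1-s}$. Then

$$c_1(x,y)\ge\phi(x)-\phi(y)-\mathbf 1_{\bar H}(x)-\mathbf 1_{\bar H}(y).$$

The only case to check is an edge with $x\in V_{1-s}$ and $y\in U$. Such an edge lies in $G_0$, so it touches $\bar H$.

The Gibbs variational principle gives, for every law $p$ and set $A$,

$$p(A)-\alpha D_{KL}(p\|\mu)\le\alpha\log\big(1+(e^{1/\alpha}-1)\mu(A)\big)\le\alpha e^{1/\alpha}\mu(A).\tag{4}$$

Since $\mathbb E_\mu\phi=3/4$ and $1+e^{20}/20\le e^{20}$, every $p$ satisfies

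$$\mathcal G(p)\le\tfrac34+\tfrac12\big(p(V_s)-p(V_{1-s})\big)+e^{20}\mu(\bar H).$$

Take $p=\hat p$. The point $X_0$ is independent of $s$, so the middle term has expectation at most $0.02$. By (P1), the last term has expectation at most $e^{-5}<0.01$. Thus $\mathbb E\,\mathcal G(\hat p)\le0.78$, and the expected gap is at least $0.15$.

**Family (b).** Let $U$ and $V$ be copies of $\{0,1\}^{d/2}$, identify $\mathcal X$ with $U\times V$, and put $r=\mathbf 1_G$. The uniform law on a perfect matching has reward $1$ and uniform marginals, so both transport terms vanish. Hence $\mathbb E\,\mathcal G^*\ge1-o(1)$.

The cost $c_j(x,y)$ equals $1$ whenever $x^{(j)}\ne y^{(j)}$. Therefore

$$W_{c_1}(p,\mu)+W_{c_2}(p,\mu)\ge p^{(1)}(\bar H\cap U)+p^{(2)}(\bar H\cap V)-|\bar H|/N\ge p(G_0)-|\bar H|/N,$$

where the last step uses (P1). It follows that $\mathcal G(p)\le p(G_1)+|\bar H|/N$.

The point $X_0$ is determined before $G_1$ is drawn, so $\mathbb E\,\hat p(G_1)\le0.02+\theta\le0.03$. Hence $\mathbb E\,\mathcal G(\hat p)\le0.04$.

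**Family (c).** Use the same reward, and subtract the constant $2\log N$ from the objective. The entropy terms become negative KL divergences of the two marginals from uniform. Again $\mathbb E\,\mathcal G^*\ge1-o(1)$. Applying (4) with $\alpha=1$ to each marginal gives $\mathcal G(p)\le p(G_1)+e|\bar H|/N$. So again $\mathbb E\,\mathcal G(\hat p)\le0.04$. ∎

### C.3 Proof for Theorem 5.2

Put $\Delta=N^{c/k}$. The bound on $k$ gives $\Delta\ge\log_2N\ge k$. Suppose the circuit has at most $2^\Delta$ gates. Replacing each AND gate by its negation, which is an OR, makes it a $(k,2^\Delta,1)$-circuit.

Apply Lemma C.1 with $t=\lceil\Delta\rceil+7$ and $\delta=1/(200k\Delta)$. Then $\theta,\tau\ge\Delta^{-C}$ for an absolute constant $C$. So $\theta\tau^k\ge N^{-2Cc}\ge N^{-1/2}$ if $c$ is small enough.

By Lemma C.1, (P1), Markov's inequality and (P2), the following hold together with probability at least $0.97-o(1)$:

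- The circuit has the same output on $G_0$ and $G$.
- $G_0$ has a vertex cover of size at most $N/\Delta$, so its matchings have size at most $N^{1-c/k}$.
- $G$ has a perfect matching.

The circuit must reject $G_0$ and accept $G$, a contradiction. ∎
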